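# The Galerkin Alternating Projection Method Resolves Kinetic Boundary Layers in Slab Geometry

Claude

*Autonomous unpublished manuscript*

**Abstract.** Radiation entering an optically thick slab forms a Knudsen layer, which fixes the boundary value of the diffusion limit. We determine how the fixed-rank Galerkin Alternating Projection (GAP) scheme treats this layer. Scattering is isotropic and conservative. The inflow is bounded, nonnegative, Lipschitz in time and nondegenerate at one wall, and enters through a first-collision source. The scheme is continuous in space and angle, with implicit Euler substeps, sufficiently large even rank $r$, and a rule for nearly rank-deficient angular updates. For nonnegative initial densities, we prove that its limit as the Knudsen number $\varepsilon\to0$ always contains a spurious absorption. Nevertheless, at every time $t_n$ the limit is within $C(\Delta t+\Delta t/t_n+e^{-c\sqrt r})$ of the diffusion solution with Chandrasekhar's boundary values. For the stationary problem, $n$ steps give an error $Ce^{-c\sqrt{\min(n,r)}}$ uniformly in $0<\varepsilon\le1$, once $n$ and $r$ exceed a threshold set by the starting basis. This rate in $r$ is optimal up to the constants. No assumption is made on singular values or on the normal component of the vector field.

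**Key words.** Dynamical low-rank approximation, asymptotic-preserving methods, radiative transfer equation, Knudsen layer, orthogonal polynomials

## 1. Introduction

Dynamical low-rank approximation [19] represents a kinetic density by a few functions of space and a few functions of angle, and lets the equation choose both. Its robust integrators include projector splitting [22], the basis-update and Galerkin scheme [7], and the GAP scheme of Ceruti, Crouseilles and Einkemmer [6]. The standard error bounds [6, 7, 16, 18] assume a Lipschitz vector field whose component normal to the low-rank manifold is small. For transport in the diffusive scaling the first assumption fails. The second takes for granted that the bases are adequate.

Such problems have therefore been studied through the asymptotic-preserving (AP) property [6, 9, 11, 12, 21]. These results concern the interior diffusion equation. When radiation enters through a wall, the limit also needs a boundary value, which is determined by a layer of width $\varepsilon$ [2, 4, 8]. Ding, Einkemmer and Li point out this difficulty and avoid it by periodicity [9, Remark 1]. For prescribed angular quadratures it was analyzed by Golse, Jin and Levermore [15]. A low-rank scheme, however, has to find its own angular space. The layer is not of finite rank, and its $L^2$ norm is only of order $\sqrt\varepsilon$, yet it affects the interior solution at order one.

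We show that GAP finds the layer. We consider a conservative slab with isotropic scattering, inflow data satisfying (2.2), and Algorithm 2.1 with large even rank $r$. There are two results.

* **Diffusion limit (Theorem 4.2).** Let the initial density be nonnegative, and let $\varepsilon\to0$ at fixed $r$ and $\Delta t\le1$. The scheme is not AP in the strict sense, although the exact limit has rank one. Its limit nevertheless approximates the heat equation with the correct boundary values, with error $C(\Delta t+\Delta t/t_n+e^{-c\sqrt r})$ for all $n$. The inflow may be anisotropic and time dependent, and the initial data need not be well prepared.
* **Uniform accuracy for stationary data (Theorems 3.7 and 3.8).** With $\Delta t=\infty$, and $n,r$ above an explicit threshold, the error is at most $Ce^{-c\sqrt{\min(n,r)}}$ for all $0<\varepsilon\le1$. It is measured in a norm that gives the layer and the interior equal weight. No function of rank $r$ has error below $ce^{-C\sqrt r}$.

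To our knowledge, these are the first error bounds for a dynamical low-rank integrator in the presence of a Knudsen layer.

The proof follows the Ritz values of $\partial_x$ on the spatial basis. In a hyperbolic coordinate, each substep convolves their distribution with $\pi^{-1}\operatorname{sech}y$, up to a bounded flux directed essentially toward the origin. The Ritz values spread like a confined random walk and come to cover about $\sqrt r$ scales, with about $\sqrt r$ values on each. The source may change from step to step, so no functional needs to decrease.

Several ingredients are known. Rational residual formulas such as (3.1) are standard for Sylvester equations [3]. Reusing Ritz values as poles is the principle of the iterative rational Krylov algorithm; see [14] for its local convergence and [5] for its relation to alternating solvers. The link between zeros of orthogonal polynomials and balayage is classical [24], and root-exponential rational approximation goes back to Newman [23]. The resolvent form of the angular substep and an even-parity low-rank method appear in [17]. The closest convergence theorem for slabs is that of Bachmayr, Bardin and Schlottbom [1]. It treats a preconditioned Richardson iteration with adaptive rank, under strictly positive absorption.

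Section 2 describes the scheme, Section 3 contains the error analysis, and Section 4 treats the diffusion limit. Matrices and vectors of basis functions are bold. The constants $c,C$, and those implied by $\lesssim$, depend only on $G$ in (2.2) and, in Section 4, on the $L^2$ norm of the initial density.

## 2. The Galerkin alternating projection scheme with inflow data

### 2.1. Radiative transfer in a slab

Write $\langle h\rangle=\frac12\int_{-1}^1h\,d\mu$. Angular norms refer to this normalized measure. For $0<\varepsilon\le1$ consider

$$\partial_tF+\frac1\varepsilon\mu\partial_xF=\frac1{\varepsilon^2}(\langle F\rangle-F),\qquad 0<x<1, \tag{2.1}$$

with $F(t,0,\mu)=g_0(t,\mu)$ and $F(t,1,-\mu)=g_1(t,\mu)$ for $0<\mu<1$. We assume that, for $t\ge0$,

$$0\le g_i\le G,\qquad|\partial_tg_i|\le G,\qquad\int_0^1g_0(t,\mu)\,d\mu\ge1/G. \tag{2.2}$$

No regularity in $\mu$ is required.

Two standard devices impose the boundary condition exactly. First, we subtract the uncollided radiation, as is done for low-rank methods in [20]. It is
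$$F^u=g_0(t-\varepsilon x/\mu,\mu)\,e^{-x/(\varepsilon\mu)}\qquad(\mu>0),$$
with the mirror formula for $\mu<0$ and $g_i=0$ for $t<0$. Second, we surround the slab by a pure absorber, from which nothing returns (compare [10]). Let $\chi$ be the indicator of the slab and $q=\chi\langle F^u\rangle$. The collided part $F-F^u$ is the restriction to the slab of a solution of

$$\partial_tf=\mathcal L(t,f):=-\frac1\varepsilon\mu\partial_xf+\frac1{\varepsilon^2}\big(\chi\langle f\rangle+q(t)-f\big),\qquad x\in\mathbb R. \tag{2.3}$$

### 2.2. The GAP scheme

Let $r=2m$. For an orthonormal basis $\mathbf X\in H^1(\mathbb R)^{1\times r}$, the matrix $\mathbf A=\int\mathbf X^\top\partial_x\mathbf X\,dx$ is skew-symmetric. Write the eigenvalues of $\varepsilon\mathbf A$ as $\pm i\sqrt{a_j}$, with $0\le a_1\le\dots\le a_m$. We call $a=(a_j)$ the *Ritz values* of $\mathbf X$, and set

$$D_a(\mu)=\det(\mathbf I+\varepsilon\mu\mathbf A)=\prod_{j=1}^m(1+a_j\mu^2),\qquad\mathcal V(a)=\{\pi(\mu)/D_a(\mu):\deg\pi<r\}.$$

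The orthogonal projectors onto the spans of $\mathbf X$ and $\mathbf V$, and onto $\mathcal V(a)$, are $\mathcal P_{\mathbf X}$, $\mathcal P_{\mathbf V}$ and $\mathcal P_a$.

**Algorithm 2.1** (GAP with implicit Euler substeps). Given $f_{n-1}=\mathbf X_{n-1}\mathbf S_{n-1}\mathbf V_{n-1}^\top$, let $t_n=n\Delta t$ and let $a^{(n)}$ be the Ritz values of $\mathbf X_{n-1}$.

1. *L-step.* Solve $\ell-f_{n-1}=\Delta t\,\mathcal P_{\mathbf X_{n-1}}[\mathcal L(t_n,\ell)]$ for $\ell=\mathbf X_{n-1}\mathbf L^\top$. If the $r$th singular value of $\ell$ is at least $\varepsilon^{3/4}$, let $\mathbf V_n$ be an orthonormal basis of the span of $\mathbf L$. Otherwise let it be an orthonormal basis of $\mathcal V(a^{(n)})$.
2. *K-step.* Solve $f_n-\mathcal P_{\mathbf V_n}f_{n-1}=\Delta t\,\mathcal P_{\mathbf V_n}[\mathcal L(t_n,f_n)]$ for $f_n=\mathbf K\mathbf V_n^\top$. Orthonormalize $\mathbf K=\mathbf X_n\mathbf S_n$.

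This is the implicit variant proposed in [6], completed by a rule for nearly rank-deficient L-steps, a case that [6] leaves open. The rule contains no information about the layer. In the first step it returns, as $\varepsilon\to0$, the polynomials of degree less than $r$.

With $\theta=\varepsilon^2/\Delta t$ and $f_{n-1}=\mathbf X_{n-1}\mathbf L_{\rm old}^\top$, the L-step reads

$$\big((1+\theta)\mathbf I+\varepsilon\mu\mathbf A\big)\mathbf L^\top(\mu)=\mathbf c+\theta\,\mathbf L_{\rm old}^\top(\mu), \tag{2.4}$$

where $\mathbf c$ does not depend on $\mu$.

The *stationary scheme* is the case $\Delta t=\infty$, that is $\theta=0$, with time-independent inflow. By Cramer's rule, the entries of $\mathbf L$ then lie in $\mathcal V(a^{(n)})$. Both branches of the L-step therefore give $\mathcal V(a^{(n)})$, and the threshold plays no role. We also use this space if the stationary L-step is singular.

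### 2.3. Layer variables

In the proofs we use $z=x/\varepsilon$, $I=(0,1/\varepsilon)$ and $\partial=\partial_z$. Unless stated otherwise, $\|\cdot\|$ is the $L^2$ norm in $z\in\mathbb R$, in $\mu$, or in both. For time-independent inflow the stationary source is

$$q(z)=\frac12\int_0^1\big(g_0(\mu)e^{-z/\mu}+g_1(\mu)e^{-(1/\varepsilon-z)/\mu}\big)d\mu,\qquad z\in I. \tag{2.5}$$

By (2.2), $0\le q\lesssim e^{-\operatorname{dist}(z,\partial I)}$, $\|q\|_{H^1(I)}\lesssim1$, and $q\gtrsim1$ on $(0,1)$.

The stationary equation is $(1+\mu\partial)f=\psi$, where $\psi=\chi\rho+q$ and $\rho=\langle f\rangle$. Its solution is $f=u-\mu\partial u$, where $u$ is even in $\mu$ and $u-\mu^2\partial^2u=\psi$. Thus $u$ is the Riesz representative of $v\mapsto\int q\langle v\rangle dz$ for the energy norm on even functions,

$$\|u\|_E^2=\|\mu\partial u\|^2+\|u\|^2-\|\chi\langle u\rangle\|^2=\|f-\chi\langle f\rangle\|^2. \tag{2.6}$$

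The maximum principle gives $0\le u\le G$ and $q\le\psi\le G$.

For an even $v$, put $M=3\langle\mu^2v\rangle$. The norms $\|\partial M\|$, $\|M-v\|$ and $\|v\|_{L^2(\mathbb R\setminus I)}$ are all $\lesssim\|v\|_E$. The trace inequality outside $I$ then gives

$$\|\mu v(z,\cdot)\|\lesssim\|v\|_E\quad(z\in\partial I),\qquad|M(z)|\lesssim(1+\operatorname{dist}(z,\partial I))^{1/2}\|v\|_E. \tag{2.7}$$

For a source $\zeta\in H^1(I)$, extended by zero, let
$$\|\zeta\|_\sharp=\|\zeta\|_{H^1(I)}+\sup_{\|v\|_E=1}\int\zeta\langle v\rangle\,dz .$$
It follows that

$$\|\zeta\|_\sharp\lesssim\varepsilon^{-1}\|\zeta\|_{H^1(I)},\qquad\|q\|_\sharp\lesssim1\ \text{ for the source (2.5)}. \tag{2.8}$$

## 3. Error analysis of the GAP scheme

### 3.1. One step in closed form

Fix $a\in[0,\infty)^m$. Let $\mu_{\pm j}=\pm b_j^{-1/2}$, with $1<b_1<\dots<b_m$, be the zeros of the orthogonal polynomial of degree $2m$ for the weight $D_a^{-2}$ on $(-1,1)$. Let $k$ be the Fourier variable of $z$, put $s=k^2$, and define

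$$Q(s)=\prod_j(s+b_j),\qquad R(s)=\prod_j\frac{s-a_j}{s+b_j},\qquad\Phi(\mu)=\prod_j\frac{1-b_j\mu^2}{1+a_j\mu^2}.$$

Then $\Phi\perp\mathcal V(a)$. For a real $\psi\in L^2(\mathbb R)$ write $d\alpha=|\hat\psi(k)|^2dk/2\pi$.

**Lemma 3.1.** *Let $\psi\ne0$, and let $f\in H^1\otimes\mathcal V(a)$ solve $\mathcal P_a[(1+\mu\partial)f-\psi]=0$.*

*(a) The even part $u$ of $f$ satisfies $f=u-\mu\partial u$ and $\mathcal P_a[u-\mu^2\partial^2u-\psi]=0$, and*

$$\hat f=\frac{1-R(s)\Phi(\mu)}{1+ik\mu}\,\hat\psi,\qquad\hat u=\frac{1-R(s)\Phi(\mu)}{1+s\mu^2}\,\hat\psi. \tag{3.1}$$

*(b) We have $v_a:=\mathcal P_a1=1-R(0)\Phi$, so $d(a):=\operatorname{dist}(1,\mathcal V(a))=|R(0)|\,\|\Phi\|$. There are weights $\gamma_j>0$, with sum $1-d(a)^2$, such that for $v,v'\in\mathcal V(a)$*
$$\langle vv'\rangle=\sum\gamma_jv(\mu_j)v'(\mu_j),\qquad\langle v\rangle=\sum\gamma_jv(\mu_j).$$
*The density $\rho=\langle f\rangle$ satisfies $\hat\rho=\Lambda_a\hat\psi$, where*

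$$\Lambda_a(s)=\sum_j\frac{\gamma_j}{1+s\mu_j^2}\le\Lambda(s):=\frac{\arctan k}k .$$

*(c) The spatial range of $f$ has dimension $r$. Its Ritz values $a'$ are the min-max values of $\|\partial\phi\|^2/\|\phi\|^2$ on*

$$\mathcal Y=\{\phi:\hat\phi=\pi(s)\hat\psi/Q(s),\ \deg\pi<m\},$$

*a space that contains $\rho$. Equivalently, they are the zeros of the orthogonal polynomial of degree $m$ in $s$ for $d\alpha/Q^2$.*

*Proof.* (a) The polynomial $D_a(1-R\Phi)$ has degree at most $2m$ in $\mu$ and vanishes at $\mu=\pm i/k$. So the first expression in (3.1) lies in the complexification of $\mathcal V(a)$. Its residual is a multiple of $\Phi$, so it is the unique Galerkin solution. The other claims follow by taking even and odd parts.

(b) The formula for $v_a$ is the case $k=0$. The Lagrange basis of $\mathcal V(a)$ at the nodes consists of multiples $l_j$ of $\Phi/(\mu-\mu_j)$. For $i\ne j$ we have $l_il_j\in\Phi\,\mathcal V(a)$, so the basis is orthogonal. Take $\gamma_j=\|l_j\|^2$, and use $v_a(\mu_j)=1$ and $\langle v\rangle=\langle vv_a\rangle$. Since $\hat u\perp\Phi$,

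$$\Lambda-\Lambda_a=R\Big\langle\frac{\Phi}{1+s\mu^2}\Big\rangle=R^2\Big\langle\frac{\Phi^2}{1+s\mu^2}\Big\rangle\ge0 .$$

(c) The range is spanned by the nodal values of $f$, whose transforms are $\hat\psi/(1+ik\mu_j)$. It therefore equals $\mathcal Y\oplus\partial\mathcal Y$. Since $|\hat\psi|$ is even, both $\mathcal Y$ and $\partial^2\mathcal Y$ are orthogonal to $\partial\mathcal Y$. The compression of $\partial$ thus exchanges the two summands, and its square on $\mathcal Y$ is the compression of $\partial^2$. The last claim is the usual characterization of Gauss nodes. ∎

By (a), the stationary K-step in $\mathcal V(a)$ has a unique solution $f_a$. Its even part $u_a$ is the best approximation of $u$ in the energy norm from the even part of $H^1\otimes\mathcal V(a)$. We write $\rho_a=\langle f_a\rangle$ and $\psi_a=\chi\rho_a+q$.

Only two properties of $\psi_a$ will govern the Ritz values. Let $\tilde\psi$ denote the Laplace transform. We call a real $\psi\in L^2$, supported in $[0,\infty)$, *admissible* with constant $K$ if

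$$\int\frac{s\,d\alpha}{s+\lambda^2}\le\frac K\lambda,\qquad\lambda\tilde\psi(\lambda)\ge\frac1K\qquad\text{for all }\lambda\ge1. \tag{3.2}$$

**Lemma 3.2.** *For every $a$ and every source $q\in H^1(I)$,*

$$\|u_a\|_E+\|\partial\rho_a\|+\sup_{\lambda\ge1}\Big[|\lambda\tilde\psi_a(\lambda)|+\Big(\lambda\int\frac{s\,d\alpha}{s+\lambda^2}\Big)^{1/2}\Big]\lesssim\|q\|_\sharp, \tag{3.3}$$

*where $\alpha$ belongs to $\psi_a$. The exact solution obeys the same bound. For the source (2.5), $\psi_a$ is admissible with $K=K(G)$, and $M_a=\langle\mu^2v_au_a\rangle$ satisfies*

$$0\le M_a\le\rho_a,\qquad-\partial^2M_a=q-d(a)^2\psi_a\quad\text{on }I. \tag{3.4}$$

*Proof.* The bound on $\|u_a\|_E$ follows from $\|u_a\|_E^2=\int q\rho_a$. Next, $s\Lambda_a^2\le\arctan^2k\lesssim1-\Lambda\le1-\Lambda_a$. Hence

$$\|\partial\rho_a\|^2\lesssim\int(1-\Lambda_a)\,d\alpha=\int(\psi_a-\rho_a)\psi_a\,dz=\|q\|^2+\|u_a\|_E^2 .$$

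The trace inequality outside $I$ now bounds $\rho_a$ on $\partial I$. So $\partial\psi_a$ is the sum of two point masses and an $L^2$ function, all of size $\lesssim\|q\|_\sharp$. This proves (3.3). The same argument with $\Lambda$ applies to the exact solution.

The multiplier $\Lambda_a$ is convolution with a positive kernel of mass at most one. The Neumann series for $\psi_a=q+\chi\Lambda_a\psi_a$ thus converges in $L^\infty(I)$, and gives $\psi_a\ge q$ for the source (2.5). Since $q\gtrsim1$ on $(0,1)$, (3.2) follows.

The nodal values of $u_a$ are nonnegative and $M_a=\sum\gamma_j\mu_j^2u_a(\cdot,\mu_j)$. This gives the inequalities in (3.4). Testing the even equation with $v_a$ gives the identity. ∎

### 3.2. Spreading of the Ritz values

For $s\ge0$ put $w=\sqrt{1+s}$ and $w_j=\sqrt{1+a_j}$. Define

$$\Pi(w)=\prod_j(w+w_j)^2,\qquad B_a(s)=\prod_j\frac{|w-w_j|}{w+w_j}.$$

Let $B_a^\circ$ be the last product with the factor $j=1$ omitted. The first lemma describes the passage from $a$ to $b$.

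**Lemma 3.3.** *For $s\ge0$ we have $\frac12\Pi(w)\le Q(s)\le\Pi(w)$, and hence $B_a\le|R|\le2B_a$. Moreover, $\|\Phi\|\le2$.*

*Proof.* We compare with two Bernstein–Szegő weights. The functions

$$T(s)=\frac{\Pi(w)+\Pi(-w)}2,\qquad T^*(s)=\frac{(w+1)\Pi(w)+(w-1)\Pi(-w)}{2w}$$

are monic polynomials of degree $m$ in $s$. Let $p(s)=\prod(s-a_j)$, so that $p^2=\Pi(w)\Pi(-w)$.

Substitute $s=-\mu^{-2}$ with $0<\mu<1$, so that $w=i\xi$ with $\xi>0$. Then $\Phi=Q/p$ and $|p/\Pi|=1$, and

$$\frac Tp=\operatorname{Re}\frac p\Pi,\qquad\frac{T^*}p=\operatorname{Re}\frac{(w-1)p}{w\,\Pi},\qquad\frac{|d\mu|}{\sqrt{1-\mu^2}}=\frac{d\xi}{|s|},\qquad1-\mu^2=\frac{w^2}s .$$

The even elements of $\mathcal V(a)$ are $s\pi(s)/p(s)$ with $\deg\pi<m$. Take the inner product of such an element with $T/p$ for the weight $(1-\mu^2)^{-1/2}$, and with $T^*/p$ for the weight $(1-\mu^2)^{1/2}$. The results are constant multiples of

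$$\int_{\mathbb R}\frac{\pi(w^2-1)}{\Pi(w)}\,d\xi,\qquad\int_{\mathbb R}\frac{w\,\pi(w^2-1)}{(w+1)\Pi(w)}\,d\xi .$$

Both vanish, because the integrands are analytic and $O(|w|^{-2})$ in $\operatorname{Re}w\ge0$. So $T$ and $T^*$ are the analogues of $Q$ for these two weights.

By Markov's theorem [25, Theorem 6.12.2], multiplying a weight by an increasing function moves all zeros of its orthogonal polynomials to the right. Applied in the variable $\mu^2$, it gives $T\le Q\le T^*$ for $s\ge0$. Since $0\le\Pi(-w)\le\Pi(w)$ there, the first claim follows.

Finally, the monic orthogonal polynomial has minimal norm. Therefore $\|\Phi\|\le\|T/p\|\,Q(0)/T(0)\le2$. ∎

The second lemma describes the passage from $b$ to $a'$. Put

$$\lambda_j=\sqrt{b_j},\qquad\Omega(\lambda)=\prod_j(\lambda+\lambda_j)^2,\qquad Z(\lambda)=\frac{\prod_j(\lambda^2+a_j')}{\Omega(\lambda)}.$$

**Lemma 3.4.** *Let $\psi$ be admissible and $1\le\lambda\le\lambda'$. With constants depending only on $K$:*

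*(a) $|\log Z(\lambda')-\log Z(\lambda)|\le C+\frac52\log(\lambda'/\lambda)$;*

*(b) $Z(\lambda)\lesssim(\lambda/\lambda_m)^{1/2}$, and $a'_j\lesssim m^3b_j$ for every $j$;*

*(c) $Z(\lambda)\lesssim m^8Z(\lambda')$.*

*Proof.* For $\nu=0,1$, let $p_\nu$ be the monic orthogonal polynomial of degree $m$ for $s^\nu d\alpha/Q^2$. The moments up to order $2m-1$ are finite, so it exists. Set

$$Z_\nu(\lambda)=\frac{|p_\nu(-\lambda^2)|}{\Omega(\lambda)},\qquad E_\nu(\lambda)=\int\frac{p_\nu^2}{Q^2}\,\frac{s^\nu d\alpha}{s+\lambda^2},$$

so that $Z_0=Z$. Since $|\Omega(ik)|=Q(s)$, the function

$$\Psi(\zeta)=\frac{p_\nu(-\zeta^2)\,\zeta^\nu\,\tilde\psi(\zeta)}{\Omega(\zeta)(\zeta+\lambda)}$$

belongs to the Hardy space of the right half-plane and has squared norm $E_\nu$. The point evaluation bound $|\Psi(\lambda)|^2\le E_\nu/2\lambda$ and (3.2) give

$$Z_\nu^2\le2K^2\lambda^{3-2\nu}E_\nu. \tag{3.5}$$

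For the converse, let $\deg\pi\le m$. Orthogonality gives
$$\int\frac{\pi p_\nu}{Q^2}\,\frac{s^\nu d\alpha}{s+\lambda^2}=\frac{\pi(-\lambda^2)}{p_\nu(-\lambda^2)}E_\nu,$$
and so, by the Cauchy–Schwarz inequality,

$$\frac{\pi(-\lambda^2)^2}{p_\nu(-\lambda^2)^2}\,E_\nu\le\int\frac{\pi^2}{Q^2}\,\frac{s^\nu d\alpha}{s+\lambda^2}.$$

Choose $\pi=\operatorname{Re}\Omega(ik)$ if $\nu=1$, and $\pi=k\operatorname{Im}\Omega(ik)$ if $\nu=0$. In both cases the right side is at most $K/\lambda$. The values $|\pi(-\lambda^2)|$ are $\frac12(\Omega(\lambda)+\Omega(-\lambda))$ and $\frac\lambda2(\Omega(\lambda)-\Omega(-\lambda))$, respectively. Since $\Omega(-\lambda)\ge0$ and $\Omega(-\lambda_j)=0$,

$$\lambda E_1(\lambda)\le4KZ_1(\lambda)^2,\qquad\lambda_j^3E_0(\lambda_j)\le4KZ_0(\lambda_j)^2. \tag{3.6}$$

(a) By (3.5) and (3.6), $Z_1^2$ is comparable to $\lambda E_1$. The logarithm of $\lambda E_1$ is $1$-Lipschitz in $\log\lambda$.

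The polynomial $p_0-p_1$ has degree less than $m$ and is orthogonal, for $s\,d\alpha/Q^2$, to all degrees below $m-1$. Hence $p_0=p_1$ at the zeros of the orthogonal polynomial of degree $m-1$ for this measure. These zeros separate those of $p_1$, and therefore also those of $p_0$. Now
$$\lambda\partial_\lambda\log|p_\nu(-\lambda^2)|=\sum_{p_\nu(s)=0}\frac{2\lambda^2}{\lambda^2+s},$$
and the summand is monotone in $s$ with values in $(0,2]$. So $\log(Z_0/Z_1)$ is $2$-Lipschitz in $\log\lambda$, which proves (a).

(b) Compare $p_0$ with the monic polynomial $sQ/(s+b_m)$:

$$\lambda^2E_0\le\int\frac{p_0^2}{Q^2}\,d\alpha\le\int\frac{s^2\,d\alpha}{(s+b_m)^2}\le\frac K{\lambda_m}.$$

With (3.5), this is the first bound. At $\lambda=m\lambda_m$ we have $\Omega(\lambda)\le e^2\lambda^{2m}$. So $1+a_m'/\lambda^2\lesssim\sqrt m$, and $a_m'\lesssim m^3b_m$.

The argument holds for any set of poles $b_j\ge1$. Applied to $b_1,\dots,b_j$, it bounds the Rayleigh quotient on a $j$-dimensional subspace of $\mathcal Y$. The min-max principle gives the bound on $a_j'$.

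(c) Put $\lambda_0=1$, $\lambda_{m+1}=\infty$ and $a_0'=0$. Suppose first that $\lambda$ and $\lambda'$ lie in one interval $[\lambda_j,\lambda_{j+1}]$. There

$$\lambda\partial_\lambda\log Z=\sum_i\Big(\frac{2\lambda^2}{\lambda^2+a_i'}-\frac{2\lambda}{\lambda+\lambda_i}\Big)\ge-\frac{2ma_j'}{\lambda^2}-\frac{2m\lambda}{\lambda_{j+1}} .$$

By (b), $\log Z$ decreases by at most $C$ across any part of $[m^2\lambda_j,\lambda_{j+1}/m]$. The rest of the interval consists of at most two pieces, of total logarithmic length at most $3\log m$. Applying (a) on these pieces proves the claim in this case.

Otherwise let $\lambda_j$ be the largest pole in $[\lambda,\lambda']$. Since $\lambda^3E_0$ increases, (3.5) and (3.6) give $Z(\lambda)\lesssim Z(\lambda_j)$. The first case applies to $\lambda_j$ and $\lambda'$. ∎

Call a finite or infinite sequence $a^{(1)},a^{(2)},\dots$ a *chain* if each $a^{(n+1)}$ satisfies $\sum_j|a_j^{(n+1)}-a_j'|\le1$, where $a'$ arises from $a^{(n)}$ and some admissible $\psi_n$. The functions $\psi_n$ share the constant $K$ but are otherwise unrelated. We write $a_j=\sinh^2y_j$ with $y_j\ge0$.

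**Proposition 3.5** (Spreading). *Consider a chain with $y_m^{(1)}\le Y$, where $Y\ge1$ and $m\ge CY^2$. Then $\sum_j(y_j^{(n)})^2\lesssim m^2$ for all $n$. For all $n\ge Y^2$,*

$$B^\circ_{a^{(n)}}(\sinh^2y)\le e^{-c\sqrt m}\qquad\text{if }|y|\le c\sqrt{\min(n,m)}. \tag{3.7}$$

*The constants depend only on $K$.*

*Proof. Step 1: a recursion for potentials.* Define

$$W_a(y)=\sum_j\log(\cosh^2y+a_j)=\sum_j\big[\log\cosh(y-y_j)+\log\cosh(y+y_j)\big],$$

and let $\Gamma(y)=\pi^{-1}\operatorname{sech}y$. The function $2\log|\cosh\zeta+w_j|$ is harmonic and of linear growth in the strip $|\operatorname{Im}\zeta|<\pi/2$. Its boundary values are $\log(\cosh^2y+a_j)$. Poisson's formula gives

$$\Gamma*W_a(y)=\log\Pi(\cosh y),\qquad\Gamma*W_{b-1}(y)=\log\Omega(\cosh y).$$

Since $W_{b-1}(y)=\log Q(\sinh^2y)$, Lemma 3.3 and the definition of $Z$ yield

$$-\log2\le W_{b-1}-\Gamma*W_a\le0,\qquad W_{a'}=\Gamma*W_{b-1}+h, \tag{3.8}$$

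where $h(y)=\log Z(\cosh y)$. Replacing $a'$ by $a^{(n+1)}$ changes the potential by at most $\operatorname{sech}^2y$.

Let $\Gamma_i$ be the $i$th convolution power of $\Gamma$, and write $W_n=W_{a^{(n)}}$ and $\nabla h(y)=h(y+\frac12)-h(y-\frac12)$. We obtain

$$W_{n+1}=\Gamma_2*W_n+h_n,\qquad|\nabla h_n|\lesssim1,\qquad|h_n-h_n^+|\lesssim\log m. \tag{3.9}$$

Here $h_n$ is even and $h_n^+(y)=\max_{|y'|\le|y|}h_n(y')$. The two bounds follow from Lemma 3.4(a) and (c).

*Step 2: confinement.* Let

$$\mathcal M(a)=\int(W_a-2m\log\cosh y)\,dy=2\sum_jy_j^2 .$$

The function $\Gamma*\log\cosh-\log\cosh=\log(1+\operatorname{sech})$ is integrable. So (3.8) gives
$$\mathcal M(b-1)\le\mathcal M(a)+Cm,\qquad\mathcal M(a')\le\mathcal M(b-1)+Cm+\int h .$$

Write $\lambda_m=\cosh Y_*$. By Lemma 3.4(b),

$$h(y)\le C+\tfrac12(|y|-Y_*),\qquad h(y)\le\sum_ja_j'\operatorname{sech}^2y\lesssim m^4e^{2Y_*-2|y|}.$$

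Use the first bound for $|y|\le Y_*+2\log m$ and the second elsewhere. This gives $\int h\le-Y_*^2/4+Cm$. Since $Y_*^2\ge\mathcal M(b-1)/2m$,

$$\mathcal M(a^{(n+1)})\le\Big(1-\frac1{8m}\Big)\mathcal M(a^{(n)})+Cm .$$

Hence $\mathcal M(a^{(n)})\lesssim m^2$. In particular, at every step at least half of the $y_j$ lie in $[0,C\sqrt m]$.

*Step 3: reduction to a density bound.* Put

$$U_n=\nabla^2W_n=\sum_j\big[\omega(y-y_j)+\omega(y+y_j)\big],\qquad\omega(y)=\log(1+\sinh^2(1)\operatorname{sech}^2y).$$

For $y\ge0$, the $j$th factor of $B_a(\sinh^2y)$ is at most $\exp(-2e^{-|y-y_j|})$. Thus $B_{a^{(n)}}^\circ\lesssim e^{-cU_n}$. It suffices to prove $U_n\gtrsim\sqrt m$ on the range in (3.7).

For $i\ge1$ the density $\Gamma_i$ is even and log-concave. By the local limit theorem [13, Section XV.5], $\sqrt i\,\Gamma_i(\sqrt i\,y)$ converges uniformly to a Gaussian. We use two consequences, valid for all $i\ge0$:

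* For fixed $D$, we have $\Gamma_i*\omega\ge c_D(i+1)^{-1/2}$ on $|y|\le D\sqrt{i+1}$.
* A shift by at most $l$, where $l\ge1$, changes $\Gamma_i$ by $\lesssim\min(1,l/\sqrt{i+1})$ in total variation.

For $N<n$, (3.9) gives

$$U_n=\Gamma_{2N}*U_{n-N}+\tilde U,\qquad\tilde U=\sum_{i=0}^{N-1}\nabla\Gamma_{2i}*\nabla h_{n-1-i},\qquad|\tilde U|\lesssim\sqrt N. \tag{3.10}$$

*Step 4: early steps.* Take $N=n-1$. If $n\ge Y^2$ and $|y|\le\sqrt n$, then (3.10) gives $U_n(y)\ge cm/\sqrt n-C\sqrt n$. This is $\gtrsim\sqrt m$ as long as $n\le c_1m$, for a small fixed $c_1\le1$.

*Step 5: all later steps.* For $n>c_1m$ take $N=\lfloor c_1m\rfloor$. By Step 2, the first term in (3.10) is at least $c_2\sqrt m$ on $|y|\le\sqrt m$. It remains to bound $\tilde U$ from below near the origin.

For an integer $1\le l\le\sqrt m$, telescoping gives

$$\sum_{y=-l}^l\tilde U(y)=2\sum_{i<N}(\Gamma_{2i}*\nabla h_{n-1-i})(l+\tfrac12).$$

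Split each $h$ into $h^+$ and $h-h^+$. The function $\nabla h^+$ is odd and nonnegative on $(0,\infty)$. Convolution with an even unimodal kernel preserves this property, so $h^+$ contributes a nonnegative amount. By (3.9), the remainders contribute at most $C\sqrt m\log m$ in absolute value. Hence $\tilde U\ge-C\sqrt m\,l^{-1}\log m$ at some point of $[-l,l]$.

Writing $\Gamma_{2i}=\Gamma_i*\Gamma_i$, we bound the oscillation of $\tilde U$ on $[-l,l]$ by

$$C\sum_{i<N}\frac1{\sqrt{i+1}}\min\Big(1,\frac l{\sqrt{i+1}}\Big)\lesssim l\Big(1+\log\frac{\sqrt m}l\Big).$$

Take $l=\lfloor c_3\sqrt m\rfloor$ with $c_3$ small, and then $m$ large. This gives $\tilde U\ge-\frac12c_2\sqrt m$ on $[-l,l]$, which completes the proof. ∎

### 3.3. Uniform accuracy for the stationary problem

The smallest Ritz value is treated separately, because it determines how well the constants are represented. Put $\tau(a)=\min(a_1,1)$.

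**Lemma 3.6.** *For the source (2.5) and every $Y>0$,*

$$\|u-u_a\|_E\lesssim\big(1+\varepsilon^{-1/2}\tau(a)\big)\sup_{|y|\le Y}B_a^\circ(\sinh^2y)+e^{-Y/2}. \tag{3.11}$$

*If $a'$ are the Ritz values of $f_a$, then*

$$d(a)\le4\tau(a)B_a^\circ(0),\qquad\tau(a')\lesssim\varepsilon+d(a). \tag{3.12}$$

*Proof.* Since $\|u-u_a\|_E\le\|u\|_E\lesssim1$, we may assume $Y\ge1$. As a competitor for $u_a$, take the even function (3.1) formed with the exact $\psi$. Dropping the negative term in (2.6) and using Lemma 3.3, we get

$$\|u-u_a\|_E^2\le\|\Phi\|^2\int R^2d\alpha\le16\int B_a^2\,d\alpha,$$

where $\alpha$ belongs to $\psi$. We have $B_a\le1$ and $B_a\le(\min(s,1)+\tau(a))B_a^\circ$. By (3.3), $\int\min(s,1)\,d\alpha\lesssim1$ and $\alpha(|k|>\sinh Y)\lesssim e^{-Y}$. Also $\int d\alpha\le G^2/\varepsilon$. This proves (3.11).

The bound on $d=d(a)$ follows from Lemmas 3.1(b) and 3.3. For the last claim we may assume $d\le1/2$. Let $l=\min(1/\varepsilon,1/d)\ge1$, and test (3.4) on $(0,l)$ with $\phi=z(1-z/l)^2$. Since $\phi\le l$ and $-\phi''\le4/l$,

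$$1\lesssim(1-d^2)\int_0^lq\phi=d^2\int_0^l\rho_a\phi-M_a(0)-\int_0^lM_a\phi''\le\frac5l\int_0^l\rho_a .$$

Thus $\|\rho_a\|^2\gtrsim l$. Lemma 3.1(c) and (3.3) give $a_1'\le\|\partial\rho_a\|^2/\|\rho_a\|^2\lesssim1/l$. ∎

We measure the error in the original variable $x$, with the norm

$$\|h\|_\varepsilon^2=\int_{\mathbb R}\big\langle h^2+\varepsilon^{-1}(h-\chi\langle h\rangle)^2\big\rangle\,dx .$$

Both the interior solution and the layer are of order one in this norm.

**Theorem 3.7** (GAP uniform error). *Let the inflow be time independent and satisfy (2.2), and let $f$ be the stationary solution of (2.3). Start the stationary scheme from any orthonormal $\mathbf X_0\in H^1(\mathbb R)^{1\times r}$, with $r$ even, and let $\mathbf A_0=\int\mathbf X_0^\top\partial_x\mathbf X_0\,dx$. If $\min(n,r)\ge C\log^2(3+\|\mathbf A_0\|)$, then*

$$\|f-f_n\|_\varepsilon\le Ce^{-c\sqrt{\min(n,r)}}\qquad\text{for all }0<\varepsilon\le1.$$

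*Proof.* By Lemma 3.2 the Ritz values form a chain. Proposition 3.5 applies with $Y=\log(3+2\|\mathbf A_0\|)$. Put $\tau_n=\tau(a^{(n)})$ and $n_0=\lceil Y^2\rceil$. By (3.12),

$$\tau_{n+1}\le C\big(\varepsilon+B^\circ_{a^{(n)}}(0)\,\tau_n\big),\qquad\tau_1\le\varepsilon e^{2Y}.$$

Since $B^\circ\le1$, we have $\tau_{n_0}\le C_1^{n_0}\varepsilon$ for some constant $C_1\ge2$. For $n\ge n_0$ and large $m$, (3.7) makes the coefficient of $\tau_n$ smaller than $1/C_1$. Hence $\tau_n\lesssim\varepsilon$ for $n\ge2n_0$.

Let $a=a^{(n)}$ and $\eta=e^{-c\sqrt{\min(n,r)}}$. Lemma 3.6 now gives
$$\|u-u_a\|_E\lesssim\eta,\qquad d=d(a)\lesssim\varepsilon\eta .$$
By (2.6), the second term of the norm is under control.

It remains to bound $\delta=\|\rho-\rho_a\|_{L^2(I)}$. The function $M=\langle\mu^2u\rangle-M_a$ satisfies $-\partial^2M=d^2\psi_a$ on $I$. Since $u$ is bounded,
$$|M-\langle\mu^2v_a(u-u_a)\rangle|\lesssim d .$$
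By (2.7), the end values of $M$ are $\lesssim\eta$. Since $\langle\mu^2v_a\rangle\ge\frac13-d$, we also have $\delta\lesssim\|M\|_{L^2(I)}+\eta$. Solving the two-point problem for $M$ gives

$$\delta\lesssim\varepsilon^{-1/2}\eta+\varepsilon^{-2}d^2\|\psi_a\|\lesssim\varepsilon^{-1/2}\eta+\eta^2(\varepsilon^{-1/2}+\delta).$$

As $\eta$ is small, $\sqrt\varepsilon\,\delta\lesssim\eta$. This is the required bound in the variable $x$. ∎

**Theorem 3.8** (Optimality). *For the same $f$, every $h$ of rank at most $r$ satisfies $\|f-h\|_\varepsilon\ge ce^{-C\sqrt r}$ for all $0<\varepsilon\le1$.*

*Proof.* Let $s_N$ be the $N$th singular value of the kernel $e^{-z/\mu}$ on $(0,\infty)\times(0,1)$, with Lebesgue measure. Substitute $\mu=e^{-y}$ and $\phi(y)=\mu^{3/2}v(\mu)$. Then

$$\Big\|\int_0^1e^{-z/\mu}v\,d\mu\Big\|^2=\iint\frac{\phi(y)\phi(y')}{2\cosh\frac{y-y'}2}\,dy\,dy'=\int\frac{|\hat\phi(\xi)|^2}{2\cosh\pi\xi}\,d\xi\ge\pi e^{-\pi\|\phi'\|/\|\phi\|}\|\phi\|^2,$$

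where the last step is Jensen's inequality. Let $\phi$ range over the span of the first $N$ Dirichlet modes on $(0,\sqrt N)$. Then $\|\phi'\|\le\pi\sqrt N\|\phi\|$ and $\|v\|\le e^{\sqrt N}\|\phi\|$. Hence $s_N\ge e^{-C\sqrt N}$.

For $z\in I$ and $\mu>0$,

$$f(z,\mu)=\psi(z)-\psi(0)e^{-z/\mu}-\int_0^z\partial\psi(z')e^{-(z-z')/\mu}dz'.$$

Here $\psi(0)\gtrsim1$ and $\|\partial\psi\|_{L^2(I)}\lesssim1$. Restrict to $0<\mu<\delta$. The last term then has norm $\lesssim\delta^{3/2}$, and so has the part $z>1/\varepsilon$ of the kernel $e^{-z/\mu}$. The singular values of this kernel on $(0,\infty)\times(0,\delta)$ are $\delta s_N$.

The function $h+\langle f-h\rangle-\psi$ has rank at most $r+2$. Therefore
$$\|f-h\|_\varepsilon\ge c\,\delta s_{r+3}-C\delta^{3/2}.$$
Choose $\delta$ to be a small multiple of $s_{r+3}^2$. ∎

## 4. Asymptotic-preserving property with boundary layers

Let $H$ be Chandrasekhar's function for conservative isotropic scattering, and put

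$$\beta[g]=\frac{\sqrt3}2\int_0^1\mu H(\mu)g(\mu)\,d\mu .$$

This is the value at infinity of the bounded half-space solution with inflow $g$. We use the following classical result.

**Theorem 4.1** (Diffusion limit of the slab [2, 4, 8]). *For bounded time-independent inflow, the stationary solution $F$ of (2.1) converges in $L^2$, as $\varepsilon\to0$, to $(1-x)\beta[g_0]+x\beta[g_1]$.*

The function $3\langle\mu^2F\rangle$ is affine in $x$. Its two end values therefore converge to $\beta[g_0]$ and $\beta[g_1]$.

The corresponding time-dependent limit problem is

$$\partial_t\varrho=\tfrac13\partial_{xx}\varrho\ \text{ on }(0,1),\qquad\varrho(t,i)=\beta[g_i(t)]\ \ (i=0,1),\qquad\varrho(0)=\varrho^0. \tag{4.1}$$

**Theorem 4.2** (Diffusion limit of GAP). *Assume (2.2), let $r\ge r_0(G)$ be even, and let $\Delta t\le1$. Let $f_0=\mathbf X_0\mathbf S_0\mathbf V_0^\top$ be independent of $\varepsilon$, with $\mathbf X_0\in H^1(\mathbb R)^{1\times r}$ and $\varrho^0:=\langle f_0\rangle\ge0$ on $(0,1)$. The matrix $\mathbf S_0$ may be singular or zero. Then Algorithm 2.1 satisfies, for every $n\ge1$,*

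$$\limsup_{\varepsilon\to0}\|f_n-\varrho(t_n)\|_{L^2((0,1)\times(-1,1))}\le C\Big(\Delta t+\frac{\Delta t}{t_n}+e^{-c\sqrt r}\Big). \tag{4.2}$$

*More precisely, every sequence $\varepsilon\to0$ has a subsequence along which each $f_n$ converges in this norm to a function $\varrho^n(x)$. The limits satisfy*

$$\frac{\varrho^n-\varrho^{n-1}}{\Delta t}=\frac13\partial_{xx}\varrho^n-\kappa_n\varrho^n,\qquad\big|\varrho^n(i)-\beta[g_i(t_n)]\big|\le Ce^{-c\sqrt{\min(n,r)}}. \tag{4.3}$$

*Here $\kappa_1=0$, and for $n\ge2$*

$$0<c_r\le\kappa_n\le\frac{Ce^{-c\sqrt r}}{\min(1,t_n)}, \tag{4.4}$$

*with $c_r$ independent of $n$ and $\Delta t$.*

*Proof.* Constants in $O(\cdot)$ may depend on $r$, $n$, $\Delta t$ and $f_0$, but not on $\varepsilon$. Steps 1 to 5 use the variable $z$, in which the threshold of the L-step becomes $\varepsilon^{1/4}$.

By (2.2), the source $q(t_n)$ differs by $O(\varepsilon^2)$ in $H^1(I)$ from the source (2.5) formed with $g_i(t_n)$. This difference is absorbed in the remainders below, and we write $q$ for the latter source.

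We prove by induction on $n$, passing to subsequences, that:

* $a^{(1)},\dots,a^{(n)}$ is a chain with constant $2K$ for small $\varepsilon$;
* $\langle f_{n-1}\rangle\to\varrho^{n-1}$ in $L^2(0,1)$, as a function of $x$;
* the following bounds hold:

$$\|f_{n-1}\|=O(\varepsilon^{-1/2}),\quad\|\partial f_{n-1}\|=O(1),\quad a_1^{(n)}=O(\varepsilon),\quad\|\mathcal P_{\mathbf V_n}-\mathcal P_{a^{(n)}}\|=O(\varepsilon^{7/4}). \tag{4.5}$$

For $n=1$ we have $a^{(1)}=O(\varepsilon^2)$ and $\|\mathcal P_{\mathbf X_0}q\|=O(\varepsilon^{1/2})$. The energy inequality of the L-step gives $\|\mathbf L\|+|\mathbf c|=O(\varepsilon^{-3/2})$ in (2.4). Three terms of the Neumann series in $\varepsilon\mu\mathbf A_0$ then approximate $\ell$ up to $O(\varepsilon^{3/2})$ by a function of rank at most three. Since $r\ge4$, the algorithm selects $\mathcal V(a^{(1)})$, and (4.5) holds.

Assume the claims for $n$. Write $f=f_n$, $\rho=\langle f\rangle$, $\psi=\chi\rho+q$, $a=a^{(n)}$ and $\mathcal P=\mathcal P_{\mathbf V_n}$. The K-step is

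$$\mathcal P\big[\theta(f-f_{n-1})+(1+\mu\partial)f-\psi\big]=0. \tag{4.6}$$

Proposition 3.5 applies with $Y=1$ and confines $a$ to a compact set depending only on $r$ and $G$. On this set the nodes $\mu_j$ stay away from zero and from each other, and the weights $\gamma_j$ stay away from zero. In particular, $\mathcal P\mu\mathcal P$ has an inverse of norm $O(1)$ on the span of $\mathbf V_n$.

*Step 1: a priori bounds.* Let $\mathcal N^2=\theta\|f\|^2+\|f-\chi\rho\|^2$. Solving (4.6) for $\partial f$ gives $\|\partial f\|=O(1+\mathcal N)$. Since $\|\rho\|_{L^2(\mathbb R\setminus I)}\le\mathcal N$, the decay of $q$ gives $\int q\rho=O(1+\mathcal N)$. Testing (4.6) with $f$ yields

$$\mathcal N^2\le\int q\rho+\sqrt\theta\,\|f_{n-1}\|\,\mathcal N=O(1+\mathcal N).$$

Thus $\|f-\chi\rho\|$, $\|\partial f\|$, $\varepsilon\|f\|$ and the traces of $f$ on $\partial I$ are $O(1)$.

*Step 2: the interior equation.* Put $v_0=\mathcal P1$, $v_1=\mathcal P(\mu v_0)$ and $d=\|1-v_0\|$. The function $\mu v_a$ is odd and lies in $\mathcal V(a)$. So (3.12) and (4.5) give

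$$d=d(a)+O(\varepsilon^{7/4})=O(\varepsilon),\qquad v_1=\mu+O(\varepsilon),\qquad\langle v_1\rangle=O(\varepsilon^{7/4}).$$

Let $J=\langle v_1f\rangle$ and $M=\langle\mu v_1f\rangle$. Testing (4.6) with $v_0$ and $v_1$ gives, on $I$,

$$\partial J=(1-d^2)q-(\theta+d^2)\rho+\theta\langle v_0f_{n-1}\rangle,$$
$$(1+\theta)J+\partial M=\langle v_1\rangle\psi+\theta\langle v_1f_{n-1}\rangle .$$

Differentiate the second equation and insert the first. In $L^2(I)$,

$$-\partial^2M=q-(\theta+d^2)\rho+\theta\langle f_{n-1}\rangle+O(\varepsilon^{7/4}).$$

Let $q_2$ be the integral (2.5) with an extra factor $\mu^2$, so that $\partial^2q_2=q$. Put $P=3(M+q_2)$. By Step 1, $P=\rho+O(1)$ in $L^2(I)$, and the end values of $P$ are $O(1)$. In the variable $x$ we obtain

$$-\frac13\partial_{xx}P+\Big(\frac1{\Delta t}+\frac{d^2}{\varepsilon^2}\Big)P=\frac{\langle f_{n-1}\rangle}{\Delta t}+O(\varepsilon^{1/4})\qquad\text{in }L^2(0,1).$$

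Pass to a subsequence along which the end values of $P$ converge and $d^2/\varepsilon^2\to\kappa_n$. Then $P$ converges in $H^2(0,1)$ to a solution $\varrho^n$ of the equation in (4.3). It follows that $f\to\varrho^n$ in the norm of (4.2), and that $\|f\|=O(\varepsilon^{-1/2})$. Since $a^{(1)}=O(\varepsilon^2)$, we have $\kappa_1=0$.

*Step 3: the boundary values.* Let $f^*$ be the function (3.1) formed with $a$ and $\psi$, and let $\rho^*=\langle f^*\rangle$. In (4.6), replace $\mathcal P$ by $\mathcal P_a$, replace $f$ by $\mathcal P_af$, and drop the terms with $\theta$. The error is $O(\varepsilon^{5/4})$ in $L^2$. Hence

$$\|f-f^*\|+\|\partial(f-f^*)\|=O(\varepsilon^{5/4}). \tag{4.7}$$

The function $f^*$ is the stationary K-step for the source $q^*=q+\chi(\rho-\rho^*)$. By (2.8), $\|q^*-q\|_\sharp=O(\varepsilon^{1/4})$. Apply (3.3) to this difference. For small $\varepsilon$ we find that $\psi$ is admissible with constant $2K$ and that $\|\partial\rho^*\|\lesssim1$. With (2.7) we also get, on $\partial I$,

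$$P=3\langle\mu^2u_a\rangle+3q_2+o(1)=3M_a+3q_2+o(1).$$

By Theorem 4.1, the end values of $3\langle\mu^2u\rangle+3q_2$ tend to $\beta[g_i(t_n)]$. Since $\tau(a)=O(\varepsilon)$, the estimates (2.7), (3.7) and (3.11) prove the boundary bound in (4.3). Moreover, $M_a\ge0$ and (2.2) give

$$\varrho^n(0)\ge\beta_*>0,\qquad\varrho^n(1)\ge0,$$

where $\beta_*$ depends only on $G$. By the comparison principle, $\varrho^n\ge0$ and $0<\|\varrho^n\|_{L^2(0,1)}\lesssim1$.

*Step 4: the next Ritz values.* The Hardy function $\zeta\tilde\psi(\zeta)/(\zeta+1)$ has norm $\lesssim1$, and its value at $\zeta=1$ is $\gtrsim1$. Subharmonicity of its log-modulus gives $\int_1^2\log|\hat\psi|\,dk\ge-C$. By Jensen's inequality, every complex polynomial $\pi$ of degree at most $r$ satisfies

$$\int_1^2|\pi(k)|^2d\alpha\ge c_r|\pi|^2, \tag{4.8}$$

where $|\pi|$ is the norm of its coefficients.

For a unit vector $v\in\mathcal V(a)$, the transform of $\langle f^*v\rangle$ is $\hat\psi\sum\gamma_jv(\mu_j)/(1+ik\mu_j)$. So (4.8) bounds the $r$th singular value of $f^*$ below by $c_r$. By (4.7), $f$ has rank $r$, and the ranges of $f$ and $f^*$ have orthonormal bases that are bounded in $H^1$ and differ there by $O(\varepsilon^{5/4})$. If $a'$ denotes the Ritz values of $f^*$, then

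$$a^{(n+1)}=a'+O(\varepsilon^{5/4}).$$

This extends the chain. Lemma 3.1(c) gives $a_1'\le\|\partial\rho^*\|^2/\|\rho^*\|^2$, and therefore

$$\limsup_{\varepsilon\to0}\,a_1^{(n+1)}/\varepsilon\lesssim\|\varrho^n\|_{L^2(0,1)}^{-2}. \tag{4.9}$$

For lower bounds, take $\phi\in\mathcal Y$ with $\hat\phi=\pi(s)\hat\psi/Q$. By (4.8) and (3.2),
$$\|\partial\phi\|\ge c_r|\pi|,\qquad\|\phi\|\le C_r\big(|\pi(0)|\,\|\psi\|+|\pi|\big).$$
Since $\|\psi\|^2\lesssim1/\varepsilon$, the min-max principle gives

$$a_1'\ge c_r\varepsilon,\qquad a_2'\ge c_r. \tag{4.10}$$

*Step 5: the next angular basis.* In (2.4), the anisotropic part of $\mathbf L_{\rm old}$ has norm $\|f-\rho\|=O(1)$. So $\mathbf L$ is within $O(\varepsilon^2)$ of a vector with entries in $\mathcal V(a^{(n+1)}/(1+\theta)^2)$. This space is within $O(\varepsilon^2)$ of $\mathcal V(a^{(n+1)})$.

If the $r$th singular value of $\mathbf L$ is at least $\varepsilon^{1/4}$, the span of $\mathbf L$ is therefore within $O(\varepsilon^{7/4})$ of $\mathcal V(a^{(n+1)})$. Otherwise the algorithm selects that space. This completes the induction, and a diagonal argument gives one subsequence for all $n$.

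Put $\eta=e^{-c\sqrt r}$. By Lemma 3.3, $d(a)\ge B_a(0)\|\Phi\|$, and $\|\Phi\|\ge c_r$ by compactness. Together with (4.10), this gives the lower bound in (4.4). From (3.7), (3.12) and (4.9) we get

$$\kappa_n\lesssim\eta\,\|\varrho^{n-1}\|^{-4}\qquad(n\ge2). \tag{4.11}$$

Here and in the remaining steps, norms are those of $L^2(0,1)$.

*Step 6: the absorption is small.* Let $\bar t_n=\min(1,t_n)$ and $\nu_l=\pi^2l^2/3$. Let $\xi^j$ be the implicit Euler solution of the heat equation with zero initial value and boundary values $(\beta_*,0)$. It increases with $j$. Its $l$th sine coefficient is

$$\frac{\sqrt2\beta_*}{\pi l}\big(1-(1+\nu_l\Delta t)^{-j}\big)\gtrsim\frac{\min(1,l^2t_j)}l .$$

Hence $\|\xi^j\|^4\ge c_0\bar t_j$ for some $c_0>0$.

We claim that $\|\varrho^n\|^4\ge c_0\bar t_n/32$ for all $n\ge1$. Assume this for smaller indices, and take $j=\min(\lceil n/2\rceil,\lceil1/\Delta t\rceil)$. Then $\bar t_n/2\le t_j\le2\bar t_n$. By (4.11) and $\kappa_1=0$,

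$$\sum_{i=n-j+1}^n\Delta t\,\kappa_i\le C\eta\le\tfrac12$$

if $r_0$ is large. Restart (4.3) at step $n-j$, with zero initial value and boundary values $(\beta_*,0)$. The result is nonnegative and lies below both $\varrho^i$ and $\xi^{i-n+j}$. By $L^2$ stability, at step $n$ it differs from $\xi^j$ by at most $\sum\Delta t\,\kappa_i\|\xi^j\|\le\frac12\|\xi^j\|$. This proves the claim, and with it (4.4).

The response of a single step to bounded boundary values has norm $\lesssim\Delta t^{1/4}$. For $n\ge2$ the claim thus gives $\|\varrho^n\|\le\|\varrho^{n-1}\|+C\Delta t^{1/4}\lesssim\|\varrho^{n-1}\|$. By (4.11),

$$\kappa_n\|\varrho^n\|\lesssim\eta\,\bar t_n^{-3/4}. \tag{4.12}$$

*Step 7: the error of the limit scheme.* By linearity, $\varrho^n-\varrho(t_n)$ has three contributions.

The source $-\kappa_i\varrho^i$ contributes, by (4.12), at most
$$C\eta\sum_{i\le n}\Delta t\,(1+\nu_1\Delta t)^{-(n-i+1)}\,\bar t_i^{-3/4}\lesssim\eta .$$

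The boundary error at step $i$ splits into a part bounded by $C\eta$ and a part bounded by $Ce^{-c\sqrt i}$. The first contributes $C\eta$ by the maximum principle. A unit boundary error at one step produces, after $j$ steps, sine coefficients of size $\lesssim l\Delta t(1+\nu_l\Delta t)^{-j}\lesssim1/(lj)$. The second part therefore contributes
$$C\sum_{i\le n}\frac{e^{-c\sqrt i}}{n-i+1}\lesssim\frac1n .$$

The last contribution is the error of the implicit Euler method for (4.1). After we subtract the affine interpolant of the boundary values, the $l$th sine coefficient has decay rate $\nu_l$ and a source bounded by $C/l$. The elementary inequalities

$$\sup_{x\ge0}|(1+x)^{-n}-e^{-nx}|\lesssim\frac1n,\qquad\int_0^\infty\big|(1+\nu_l\Delta t)^{-\lceil t/\Delta t\rceil}-e^{-\nu_lt}\big|\,dt\le2\Delta t$$

bound this error by $C(1/n+\Delta t)$.

Since $1/n=\Delta t/t_n$ and the constants do not depend on the subsequence, (4.2) follows. ∎

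**Remark 4.3.** The spurious absorption is caused by the layer. For smooth periodic solutions the smallest Ritz value is $O(\varepsilon^2)$. The layer raises it to order $\varepsilon$, by (4.9) and (4.10). The constant function is then at distance of order $\varepsilon$ from the angular space, and the collision term turns this into a loss rate of order one. The other $m-1$ Ritz values reduce that rate by the factor $e^{-c\sqrt r}$.

**Remark 4.4.** The time-dependent result is a limit $\varepsilon\to0$ at fixed $r$ and $\Delta t$. Uniformity over all $\varepsilon$ is proved only for the stationary scheme. Step 4 shows that, in the variable $x$, the $r$ singular values of $f_n$ are at least $c_r\sqrt\varepsilon$, well above the threshold $\varepsilon^{3/4}$. We have not proved the same for the intermediate function $\ell$, so Theorem 4.2 covers both branches of the L-step. Spatial and angular discretization, exponential substeps and higher dimensions are not treated.
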